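\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{assu}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\head}[1]{\smallskip\noindent{\bf #1. }}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\LS}{\operatorname{LS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\einit}{\epsilon_{\mathrm{init}}}
\newcommand{\smin}{s_{\min}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\lhat}{\hat{\ell}}
\newcommand{\llhat}{\hat{\hat{\ell}}}
\newcommand{\Lhat}{\hat{L}}
\newcommand{\Phat}{\hat{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Federated Over-Air Subspace Tracking: A Short Proof}
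\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantees of Narayanamurthy, Vaswani and Ramamoorthy for subspace tracking with missing data (ST-miss) and for its outlier-robust version (RST-miss) in the federated over-air setting. One short argument gives both, for the same algorithms and with the same subspace error bounds, order of sample size and success probability. Beyond basic linear algebra, it uses only the matrix Chernoff inequality and the tail bound for the norm of a Gaussian matrix. It also shows that a constant number of communication rounds per mini-batch is enough. The accompanying per-column error bounds are slightly misstated in the original; we give counterexamples and prove corrected versions.
\end{abstract}

\section{Introduction}

Subspace tracking (ST) asks for running estimates of a slowly moving $r$-dimensional subspace of $\mathbb{R}^n$ from vectors that lie near it. In ST-miss some entries of each vector are unobserved. In robust ST-miss (RST-miss) some of the observed entries are also grossly wrong. In the federated over-air setting the vectors are held by $K$ nodes, and a server hears only a noisy sum of what the nodes transmit.

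Narayanamurthy, Vaswani and Ramamoorthy \cite{nvr} solve these problems by repairing each mini-batch with the previous subspace estimate and then running PCA on the result. Their main theorem \cite[Theorem 4.4]{nvr} covers federated over-air RST-miss, and \cite[Theorem 3.6]{nvr} is their main result for centralized ST-miss. Both say that, with order $r\log n$ vectors per mini-batch, the error decays geometrically to a floor set by the drift and the noise. This paper gives a simpler proof of both.

\head{Related Work}
The algorithms belong to the ReProCS family \cite{qiu,ndv,nv}; a similar method for missing data is studied in \cite{snipe}. The only proof of the two theorems that we know of is the one in \cite{nvr}. It rests on three separate results. The first is the guarantee for PCA in sparse data-dependent noise (PCA-SDDN) of \cite{nv}, which combines the Davis--Kahan theorem, a matrix Cauchy--Schwarz inequality and a matrix Bernstein bound for each term of the perturbation. The second is a recovery theorem for modified compressive sensing (CS) \cite{modcs} under the restricted isometry property (RIP). The third is a convergence theorem for the noisy power method, close to that of \cite{hp}. It is applied to the empirical principal subspace, whose eigengap must therefore be verified too.

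We invoke none of these results, but we do borrow ideas. The formula for the least squares error, the diagonal matrix that counts corruptions per row, and the induction over mini-batches come from \cite{qiu,nv,nvr}. The cone inequality for $\ell_1$ minimizers is standard \cite{crt}, and comparing $\ell_1$ and $\ell_2$ norms in place of using the RIP goes back to \cite{kt,zhang}. Treating sampling error as iteration noise is the viewpoint of \cite{mcj,hp}, used for drifting subspaces in \cite{bienstock}. Our one-round inequality \eqref{eq:round} is a cruder form of the one-step bounds in \cite{hp,nvr}.

\head{Contributions}
We replace each of the three results by a direct observation.
\begin{enumerate}
\item \emph{The repair error is small as a matrix.} The second moment of each of its columns is dominated by a multiple of a coordinate projection, so matrix Chernoff bounds its spectral norm. Its correlation with the data is then bounded by a product of norms and needs no analysis.
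\item \emph{Incoherence is already an $\ell_1$--$\ell_2$ inequality.} That one inequality controls both the least squares step and the $\ell_1$ step. It does so for every initial error allowed in \cite{nvr}, which may be as large as $14/15$.
\item \emph{The power method need not converge.} The Gram matrix of the repaired data is a rank-$r$ matrix with the true subspace as its range, plus a term below the target accuracy. So one multiplication takes any moderately good estimate to the target. The empirical principal subspace never enters the federated proof.
\end{enumerate}

\head{Paper organization}
Sec.~\ref{sec:problem} sets up the problems. Sec.~\ref{sec:cent} treats ST-miss, and Sec.~\ref{sec:fed} adds outliers and the channel. The appendices contain the proofs of the three lemmas, the counterexamples, and the two tail bounds that we cite.

\section{Notation and Problem Formulation}\label{sec:problem}

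\subsection{Notation}
Throughout, $n\ge2$, $C$ is an absolute constant, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_r$ is the $r$-th largest singular value. For an index set $\cT$, $x_\cT$ is a subvector and $M_\cT=MI_\cT$ is a column submatrix. We write $M^\dagger=(M^\top M)^{-1}M^\top$. A \emph{basis matrix} is an $n\times r$ matrix with orthonormal columns. For two of them,
\[
\dist(U,P):=\|(I-PP^\top)U\|=\|UU^\top-PP^\top\|=\sqrt{1-\sigma_r^2(P^\top U)}
\]
is the usual metric between their spans. If $X=UR$ with $R$ invertible, then $U=XR^{-1}$ and $\sigma_r(R)=\sigma_r(X)$, so
\begin{equation}\label{eq:span}
\dist(U,P)\le\|(I-PP^\top)X\|/\sigma_r(X).
\end{equation}

\subsection{ST-miss and RST-miss}
The model is that of \cite{nvr}. There are $d$ data vectors, grouped into $n\times\alpha$ mini-batches $\tL_t$, $t=1,\dots,d/\alpha$. The basis matrix $P_t$ spans the top $r$ left singular vectors of $\tL_t$. Put $A_t=P_t^\top\tL_t$, $L_t=P_tA_t$ and $V_t=\tL_t-L_t$. By the SVD, $L_tV_t^\top=0$. We write $\tl_i,a_i,\ell_i,v_i$ for the $i$-th columns of these matrices, suppressing $t$. The observations are
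\[
y_i=\tl_i-I_{\cM_i}I_{\cM_i}^\top\tl_i+s_i .
\]
The set $\cM_i$ of missing entries is known. The outlier $s_i$ has an unknown support $\cS_i$, disjoint from $\cM_i$, and its nonzero entries have magnitude at least $\smin>0$ (which may depend on $t$). In ST-miss, $s_i=0$. We call the entries in $\cT_i:=\cM_i\cup\cS_i$ \emph{corrupted}. The task is to estimate each $P_t$, given that $\dist(P_{t-1},P_t)\le\Delta$ for all $t$.

\subsection{Over-Air Aggregation and Iteration Noise}
In the federated problem the columns of each mini-batch are divided among the nodes. In one \emph{round}, every node sends an $n\times r$ matrix and the server receives their sum plus a matrix $W$. The entries of $W$ are i.i.d.\ $\mathcal N(0,\sigma_c^2)$, independent of the data and of all other rounds.

\section{ST from Missing Data}\label{sec:cent}

\subsection{Algorithm}
For a basis matrix $U$ and an index set $\cT$, projected least squares (LS) is the map
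\begin{equation}\label{eq:ls}
\LS(y,U,\cT):=y-By,\qquad B:=I_\cT\Psi_\cT^\dagger\Psi,\qquad \Psi:=I-UU^\top .
\end{equation}
STMiss-NoDet \cite[Algorithm 1]{nvr} sets $\lhat_i=y_i$ if $t=1$, and $\lhat_i=\LS(y_i,\Phat_{t-1},\cM_i)$ if $t\ge2$. The estimate $\Phat_t$ consists of the top $r$ left singular vectors of $\Lhat_t=[\lhat_1,\dots,\lhat_\alpha]$. For $t\ge2$, an optional second pass outputs $\llhat_i=\LS(y_i,\Phat_t,\cM_i)$.

\subsection{Assumptions and Main Result}

\begin{assu}[Incoherence]\label{as:inc}
Every row of every $P_t$ has squared norm at most $\mu r/n$.
\end{assu}

\begin{assu}[Coefficients and modeling error]\label{as:stat}
The $a_i$ are independent, $\E[a_ia_i^\top]=\Lambda$ has extreme eigenvalues $0<\lambda^-\le\lambda^+$, and $\|a_i\|^2\le\mu r\lambda^+$. The $v_i$ are independent, $\|\E[v_iv_i^\top]\|\le\lambda_v^+$, and $\|v_i\|^2\le r_v\lambda_v^+$. The noise level $\eps:=\sqrt{\lambda_v^+/\lambda^-}$ is at most $0.2$.
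\end{assu}

We keep the conventions that the proofs in \cite{nvr} inherit from \cite{nv}: the $P_t$, the sets $\cM_i,\cS_i$ and any supplied initial estimate are deterministic, and different mini-batches are independent. Put $f=\lambda^+/\lambda^-$ and $\bar r=\max(\mu r,r_v)$; in \cite{nvr}, $\bar r=O(r)$. The errors after and before the $t$-th update are
\[
\delta_t:=\dist(\Phat_t,P_t),\qquad q_t:=\dist(\Phat_{t-1},P_t)\le\delta_{t-1}+\Delta .
\]
Given $g_1$, define $g_t=0.3(g_{t-1}+\Delta)$, so that
\[
g_t=0.3^{t-1}g_1+\Delta(0.3+0.3^2+\dots+0.3^{t-1})\le0.3^{t-1}g_1+0.5\Delta .
\]

\begin{theorem}[ST-miss]\label{thm:cent}
Consider STMiss-NoDet under Assumptions \ref{as:inc} and \ref{as:stat}, with $\alpha\ge Cf^2\bar r\log n$. Put $g_1=0.1$ and suppose that:
\begin{enumerate}
\item {\bf Missing entries:} in each mini-batch, at most a fraction $0.01/(\mu r)$ of any column and $10^{-4}/f^2$ of any row is missing;
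\item {\bf Subspace change:} $\Delta\le0.1$.
\end{enumerate}
Then, with probability at least $1-10dn^{-10}$, $\delta_t\le\max(g_t,\eps)$ for all $t$. Moreover, for all $t\ge2$ and all $i$,
\begin{equation}\label{eq:cols}
\|\llhat_i-\ell_i\|\le1.2\,\delta_t\|\tl_i\|+\|v_i\|,\qquad
\|\llhat_i-\tl_i\|\le1.05\,(\delta_t\|\ell_i\|+\|v_i\|),
\end{equation}
and $\lhat_i$ obeys the same bounds with $q_t$ in place of $\delta_t$.
\end{theorem}

\subsection{Discussion}
The hypotheses and the subspace bound are those of \cite[Theorem 3.6]{nvr}, with the same numerical constants. There the bound on $\|\llhat_i-\tl_i\|$ has coefficient $1$ on $\|v_i\|$. Appendix~\ref{app:counter} shows that this is false, which is why we have $1.05$. We do not treat the variant with free constants, \cite[Theorem 3.5]{nvr}, on which the rest of that paper does not rely. As printed, it admits a wholly missing column, for which \eqref{eq:ls} is undefined.

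\subsection{Proof of Theorem \ref{thm:cent}}
We use two lemmas, both proved in Appendix~\ref{app:lemmas}. The first is deterministic. We will apply it with $(\kappa,\gamma)=(0.3,1.05)$ and with $(\kappa,\gamma)=(0.96,3.6)$.

\begin{lem}[Projected LS]\label{lem:ls}
Let $U$ be a basis matrix with $\dist(U,P_\tau)+\rho\le\kappa<1$ for some $\tau$ and some $\rho>0$. Let $\gamma\ge(1-\kappa^2)^{-1/2}$ and $q=\dist(U,P_t)$, and let $\Psi,B$ be as in \eqref{eq:ls}.
\begin{enumerate}
\item[(a)] If $\sqrt{\mu r/n}\,\|h\|_1\le\rho\|h\|$, then $\|h\|\le\gamma\|\Psi h\|$.
\item[(b)] Let $\cT=\cT_i$ for a column $i$ of mini-batch $t$, with $|\cT|\le\rho^2n/(\mu r)$. Then $z:=\LS(y_i,U,\cT)$ is well defined, $z=\tl_i-B\tl_i$, $\|B\|\le\gamma$ and $\|BP_t\|\le\gamma q$.
\item[(c)] If in addition $\gamma^2\le2$, then $\|z-\ell_i\|\le\gamma^2q\|\tl_i\|+\|v_i\|$ and $\|z-\tl_i\|\le\gamma(q\|\ell_i\|+\|v_i\|)$.
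\end{enumerate}
\end{lem}

\begin{lem}[Gram matrix of the repaired data]\label{lem:gram}
Let $\Lhat_t$ have columns $\tl_i-B_i\tl_i$, where $B_i$ is deterministic, its rows outside $\cT_i$ vanish, $\|B_i\|\le\gamma$ and $\|B_iP_t\|\le\gamma q$ with $q\le1$. Suppose that each index lies in at most $b\alpha$ of the sets $\cT_i$, where $b\le1/f$, $b\alpha\ge C\bar r\log n$ and $\theta:=\gamma f\sqrt b\le0.02$. Then, with probability at least $1-4n^{-10}$,
\begin{equation}\label{eq:gram}
G:=\frac{\Lhat_t\Lhat_t^\top}{\alpha\lambda^-}=P_t\Sigma P_t^\top+H,\qquad
\Sigma\succeq0.99I,\qquad \|H\|\le1.01\eps^2+2.1\,\theta(q+\eps).
\end{equation}
\end{lem}

Both theorems are proved by induction on $t$, and both inductions use the implication
\begin{equation}\label{eq:q}
\delta_{t-1}\le\max(g_{t-1},\eps)\quad\Longrightarrow\quad q_t\le g_{t-1}+\eps+\Delta=g_t/0.3+\eps .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cent}]
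Here $g_t\le0.1$ for all $t$. We apply Lemma~\ref{lem:gram} with $\gamma=1.05$ and $b=10^{-4}/f^2$, so that $\theta=0.0105$. For $t=1$ we have $B_i=I_{\cM_i}I_{\cM_i}^\top$, and incoherence lets us take $q=0.1$. For $t\ge2$, condition on the earlier mini-batches and suppose that $\delta_{t-1}\le\max(g_{t-1},\eps)\le0.2$. Lemma~\ref{lem:ls}(b), with $\tau=t-1$, $\rho=0.1$ and $\kappa=0.3$, lets us take $q=q_t\le0.3$.

In both cases $\|H\|\le0.023q+0.23\eps\le0.06$. By Weyl's inequality, $X=G\Phat_t$ has $\sigma_r(X)=\sigma_r(G)\ge0.93$. It has the same span as $\Phat_t$, and $\|(I-P_tP_t^\top)X\|\le\|H\|$. So \eqref{eq:span} gives
\[
\delta_t\le\|H\|/0.93\le0.03q+0.25\eps\le0.1g_t+0.28\eps\le\max(g_t,\eps).
\]
The third inequality uses \eqref{eq:q}, or $q=g_1$ when $t=1$. A union bound over $t$ gives the stated probability. The column bounds are Lemma~\ref{lem:ls}(c) with $\gamma=1.05$ and $U=\Phat_t$ or $U=\Phat_{t-1}$.
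\end{proof}

\section{Federated Over-Air Robust ST-Miss}\label{sec:fed}

Two things change in this section. The nodes must locate the outliers, and the SVD is replaced by noisy power iterations.

\subsection{Algorithm}
Fed-OA-RSTMiss-NoDet \cite[Algorithm 3]{nvr} is given $\Phat_1$ and does the following for each $t\ge2$.
\begin{enumerate}
\item \emph{Local step.} With $U=\Phat_{t-1}$ and $\Psi=I-UU^\top$, the node holding $y_i$ computes
\begin{equation}\label{eq:cs}
\begin{aligned}
\hat x&\in\arg\min\{\|x_{\cM_i^c}\|_1:\ \|\Psi(y_i-x)\|\le\smin/15\},\\
\hat\cT_i&=\cM_i\cup\{j:|\hat x_j|>\smin/2\},
\end{aligned}
\end{equation}
and sets $\lhat_i=\LS(y_i,U,\hat\cT_i)$.
\item \emph{Over-air step.} Let $U_0=\Phat_{t-1}$. In round $l=1,\dots,N$, each node sends the sum of $\lhat_i\lhat_i^\top U_{l-1}$ over its columns. The server receives $\Lhat_t\Lhat_t^\top U_{l-1}+W_l$ and broadcasts the orthonormal factor $U_l$ of its QR decomposition. Finally $\Phat_t=U_N$.
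\item \emph{Optional second pass.} The local step with $U=\Phat_t$ gives $\llhat_i$.
\end{enumerate}

\subsection{Guarantee for Fed-OA RST-miss}

\begin{theorem}[Federated over-air RST-miss]\label{thm:fed}
Consider the above algorithm under Assumptions \ref{as:inc} and \ref{as:stat}, with $\alpha\ge Cf^2\bar r\log n$ and any number of rounds $N\ge3$ such that $N\eps\le\alpha$. Put $g_1=\einit$ and suppose that:
\begin{enumerate}
\item {\bf Initialization:} $\delta_1\le\einit$;
\item {\bf Missing entries and outliers:} in each mini-batch, at most a fraction $10^{-4}/(\mu r)$ of any column and $10^{-6}/f^2$ of any row is corrupted;
\item {\bf Channel noise:} $\sigma_c\le\alpha\eps\lambda^-/(10\sqrt n)$;
\item {\bf Subspace model:} $0.3\einit+0.5\Delta\le0.28$ and, for $t\ge2$,
\[
50\sqrt{\mu r\lambda^+}\,(0.3^{t-1}\einit+0.5\Delta)+30\sqrt{f\bar r\lambda_v^+}\le\smin .
\]
\end{enumerate}
Then, with probability at least $1-10dn^{-10}$, for all $t\ge2$,
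\[
\dist(\Phat_t,P_t)\le\max\big(0.3^{t-1}\einit+\Delta(0.3+0.3^2+\dots+0.3^{t-1}),\ \eps\big),
\]
and every column satisfies \eqref{eq:cols}.
\end{theorem}

\head{Discussion}
This is \cite[Theorem 4.4]{nvr} with its constants written out. That statement treats $\mu$ and $f$ as constants and gives item 2 and the sample size only up to order. The powers of $f$ that we use in those two places are the ones in its Lemma 4.7. It prints the last term of item 4 as $\sqrt{r_v\lambda_v^+}$, without specifying $r_v$. The proof of its Lemma 4.6 uses this term as a constant multiple of $\sqrt{r\lambda_v^+}$, and we read it in the same way.

Theorem~\ref{thm:fed} is stronger in two respects. It allows $N=3$, as well as the original choice $N=\lceil C'\log(1/\eps)\rceil$ for any $2\le C'\le\alpha$. It also allows $\alpha$ times the original channel noise, so the original condition suffices even if the nodes divide their messages by $\alpha$.

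One conclusion is corrected. In \cite[Theorem 4.4]{nvr}, the first bound of \eqref{eq:cols} has $\|\ell_i\|$ on the right in place of $\|\tl_i\|$, and Appendix~\ref{app:counter} shows that this is false. Our form is the one stated for centralized RST-miss in the supplement of \cite{nvr}.

\subsection{Proof of Theorem \ref{thm:fed}}
We need one more deterministic lemma, also proved in Appendix~\ref{app:lemmas}.

\begin{lem}[Support recovery]\label{lem:cs}
If $\dist(U,P_\tau)\le14/15$ for some $\tau$, $|\cT_i|\le10^{-4}n/(\mu r)$ and $\|\Psi\tl_i\|\le\smin/15$, then \eqref{eq:cs} returns $\hat\cT_i=\cT_i$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:fed}]
Let $t\ge2$. Condition on everything before mini-batch $t$ and suppose that $\delta_{t-1}\le\max(g_{t-1},\eps)$; for $t=2$ this is item 1. Item 4 gives $g_t\le0.28$ and $\Delta\le0.56$. Hence $\delta_{t-1}$ and $q_t$ are both at most
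\[
\delta_{t-1}+\Delta\le\max(g_t/0.3,\ \eps+\Delta)\le14/15 .
\]

\head{Local step}
By \eqref{eq:q}, item 4 and the identity $\eps^2\lambda^+=f\lambda_v^+$,
\begin{equation}\label{eq:feas}
\|\Psi\tl_i\|\le(g_t/0.3+\eps)\sqrt{\mu r\lambda^+}+\sqrt{r_v\lambda_v^+}\le\smin/15 .
\end{equation}
So $\hat\cT_i=\cT_i$ by Lemma~\ref{lem:cs}, and the matrices $B$ in \eqref{eq:ls} do not depend on the current mini-batch. By Lemma~\ref{lem:ls}(b) with $\rho=0.02$ and $\kappa=0.96$, we may apply Lemma~\ref{lem:gram} with $\gamma=3.6$, $q=q_t$ and $b=10^{-6}/f^2$. Thus \eqref{eq:gram} holds, except with probability $4n^{-10}$, and
\[
\|H\|\le0.008q_t+0.21\eps\le0.05 .
\]

\head{Channel noise}
Put $w_l=\|W_l\|/(\alpha\lambda^-)$, which is zero if $\eps=0$. Otherwise, item 3 and Fact~\ref{fact:gauss} with $u=3x\sqrt n$ give
\[
\Pr(w_l>x\eps/2)\le e^{-4.5nx^2}\le n^{-10}/x\qquad\text{for }x\ge1 .
\]
Take $x=0.2/\eps$ for $l<N$ and $x=1$ for $l=N$. Except with probability $(5N\eps+1)n^{-10}$, we get $w_l\le0.1$ for all $l$ and $w_N\le\eps/2$.

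\head{Over-air step}
Put $\phi_l=\dist(U_l,P_t)$. The basis $U_l$ is the orthonormal factor of
\[
X=P_t\Sigma P_t^\top U_{l-1}+\big(HU_{l-1}+W_l/(\alpha\lambda^-)\big).
\]
The first term has its columns in the span of $P_t$ and has $\sigma_r\ge0.99(1-\phi_{l-1}^2)^{1/2}$. The second has norm at most $\|H\|+w_l\le0.15$. So \eqref{eq:span} gives
\begin{equation}\label{eq:round}
\phi_l\le\frac{\|H\|+w_l}{0.99\sqrt{1-\phi_{l-1}^2}-\|H\|-w_l}
\end{equation}
whenever the denominator is positive. The denominator exceeds $0.2$, $0.5$ and $0.79$ when $\phi_{l-1}$ is at most $14/15$, $0.75$ and $0.3$ respectively. Since $\phi_0=q_t\le14/15$, we get $\phi_1\le0.75$, and then $\phi_l\le0.3$ for all $l\ge2$. In the last round, using \eqref{eq:q},
\[
\delta_t=\phi_N\le\frac{0.008q_t+0.21\eps+0.5\eps}{0.79}\le0.04g_t+0.92\eps\le\max(g_t,\eps).
\]
This closes the induction. Each step fails with probability at most $(5+5\alpha)n^{-10}\le10\alpha n^{-10}$, and there are at most $d/\alpha$ steps.

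\head{Column bounds}
Since $\delta_t\le\max(g_t,\eps)\le0.28$, inequality \eqref{eq:feas} and Lemma~\ref{lem:cs} also apply to $U=\Phat_t$. Lemma~\ref{lem:ls}(c) with $\rho=0.02$ and $\kappa=0.3$ then gives \eqref{eq:cols}.
\end{proof}

\begin{remark}[One round]
Under the original condition $\sigma_c\le\eps\lambda^-/(10\sqrt n)$, the theorem also holds with $N=1$. The same tail bound now gives $w_1\le\eps/(2\alpha)\le0.01\eps$, so the denominator in \eqref{eq:round} exceeds $0.3$. Hence $\delta_t\le(0.008q_t+0.22\eps)/0.3\le0.09g_t+0.77\eps$.
\end{remark}

\section{Conclusions and Future Work}
The guarantees of \cite{nvr} follow from an $\ell_1$--$\ell_2$ inequality, a norm bound on the repair error, and the elementary estimate \eqref{eq:span}. The proof also reduces the number of rounds per mini-batch from order $\log(1/\eps)$ to a constant. We have not optimized the numerical constants. The lower bound on $\smin$ is used only to recover the supports exactly, and it would be interesting to know whether a similarly short argument can avoid it.

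\appendix

\section{Proof of Key Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:ls}]
(a) The vector $P_\tau^\top h$ is a combination of the rows of $P_\tau$ with coefficients $h_j$. Hence $\|P_\tau^\top h\|\le\sqrt{\mu r/n}\,\|h\|_1\le\rho\|h\|$, and
\[
\|UU^\top h\|\le\|P_\tau^\top h\|+\dist(U,P_\tau)\|h\|\le\kappa\|h\| .
\]
By Pythagoras, $\|\Psi h\|^2\ge(1-\kappa^2)\|h\|^2$.

(b) By Cauchy--Schwarz, (a) applies to every $h$ supported on $\cT$. So $\Psi_\cT$ has full column rank and $\|\Psi_\cT^\dagger\|\le\gamma$. Since $\|\Psi P_t\|=q$, both norm bounds follow. Also $BI_\cT=I_\cT$, and $y_i-\tl_i$ is supported on $\cT$, so $(I-B)y_i=(I-B)\tl_i$.

(c) The second bound is immediate from (b). For the first, write $B=\Phi\Psi$ with $\Phi=I_\cT(\Psi_\cT^\top\Psi_\cT)^{-1}I_\cT^\top$. Since $\Psi\tl_i=v_i+(P_tP_t^\top-UU^\top)\tl_i$,
\[
z-\ell_i=(I-\Phi)v_i-\Phi(P_tP_t^\top-UU^\top)\tl_i .
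\]
Finally, $0\preceq\Phi\preceq\gamma^2I\preceq2I$, so $\|\Phi\|\le\gamma^2$ and $\|I-\Phi\|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Drop the index $t$. The second moment matrix of $B_i\ell_i=B_iPa_i$ is supported on $\cT_i\times\cT_i$ and has norm at most $\gamma^2q^2\lambda^+$. It is therefore dominated by $\gamma^2q^2\lambda^+I_{\cT_i}I_{\cT_i}^\top$. Likewise, that of $B_iv_i$ is dominated by $\gamma^2\lambda_v^+I_{\cT_i}I_{\cT_i}^\top$. The matrix $\sum_iI_{\cT_i}I_{\cT_i}^\top$ is diagonal, with entries at most $b\alpha$. So Fact~\ref{fact:chernoff} applies, with $\eta=0.01$, to each of the following four families; in each, $m\ge(b\alpha/\bar r)R$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$x_i$ & $\Lambda^{-1/2}a_i$ & $v_i$ & $B_i\ell_i$ & $B_iv_i$\\
\midrule
$R$ & $\bar rf$ & $\bar r\lambda_v^+$ & $\bar r\gamma^2q^2\lambda^+$ & $\bar r\gamma^2\lambda_v^+$\\
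$m$ & $\alpha$ & $\alpha\lambda_v^+$ & $b\alpha\gamma^2q^2\lambda^+$ & $b\alpha\gamma^2\lambda_v^+$\\
\bottomrule
\end{tabular}
\end{center}
Rescale the data so that $\alpha\lambda^-=1$, and let $E=\tL-\Lhat$, whose columns are $B_i\ell_i+B_iv_i$. Except with probability $4n^{-10}$,
\[
0.99I\preceq AA^\top\preceq1.01fI,\qquad \|V\|^2\le1.01\eps^2,\qquad
\|E\|\le\gamma\sqrt{1.01b}\,(q\sqrt f+\eps)\le\sqrt{1.01/f}\;\theta(q+\eps).
\]
Since $LV^\top=0$, we have $\tL\tL^\top=PAA^\top P^\top+VV^\top$, and in particular $\|\tL\|^2\le1.06f$. Take $\Sigma=AA^\top$. Then $H=VV^\top-\tL E^\top-E\tL^\top+EE^\top$. Using $\theta(q+\eps)\le0.024$,
\[
\|H\|\le\|V\|^2+2\|\tL\|\|E\|+\|E\|^2\le1.01\eps^2+(2.07+0.03)\,\theta(q+\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cs}]
Drop the index $i$. The vector $x=y-\tl$ is supported on $\cT$, equals $s$ outside $\cM$, and is feasible in \eqref{eq:cs}. A minimizer $\hat x$ exists because $\Psi_\cM$ is injective, by Lemma~\ref{lem:ls}(a). Put $h=\hat x-x$. Feasibility gives $\|\Psi h\|\le2\smin/15$, and optimality gives
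\[
\|s\|_1\ge\|\hat x_{\cM^c}\|_1\ge\|s\|_1-\|h_\cS\|_1+\|h_{\cT^c}\|_1 .
\]
Hence $\|h\|_1\le2\|h_\cT\|_1\le2\sqrt{|\cT|}\,\|h\|$. Lemma~\ref{lem:ls}(a) with $\rho=0.02$ and $\kappa=0.96$ yields $\|h\|\le3.6\cdot2\smin/15<\smin/2$. So, outside $\cM$, an entry of $\hat x$ exceeds $\smin/2$ in magnitude exactly when its index is in $\cS$.
\end{proof}

\section{Counterexamples to the Original Column Bounds}\label{app:counter}
This appendix is not used in the proofs. Let $r=1$ and $p=(1,\dots,1)^\top/\sqrt n$, and fix $v\perp p$ with $\|v\|=0.1$. Take two mini-batches with independent columns. The first column of the second mini-batch equals $v$ with probability $1/2$ and $\pm\sqrt2\,p$ with probability $1/4$ each, and its first entry is missing. Every other column is $\pm p$ with a fair sign and has no missing entry.

Then $P_t=p$, $\Delta=0$, $\Lambda=1$, $\mu=r_v=2$ and $\eps<0.1$. The hypotheses hold for large $n$ and $\alpha=\lceil C\log n\rceil$. Consider the event, of probability $1/2$, that the special column equals $v$. On it $\ell_1=0$ and $\tl_1=v_1=v$. Let $e$ be the first coordinate vector.

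\head{ST-miss}
Choose $v=c(e-p/\sqrt n)$ with $c>0$. We have $\Phat_1=\pm p$, so $v=c\Psi e$ and $Bv=ce$. The repaired column $v-ce$ is a multiple of $p$, so $\delta_2=0$. Yet $\|\llhat_1-\tl_1\|=c>\|v\|$. Thus the bound $1.2\,\delta_2\|\tl_1\|+\|v_1\|$ of \cite[Theorem 3.6]{nvr} fails.

\head{Federated RST-miss}
Choose $v\perp e$, $\Phat_1=p$ and any admissible $\sigma_c>0$. Put a single outlier of size $\smin=100$ in another column of the second mini-batch. For the special column, $x=0$ is feasible in \eqref{eq:cs}, so $\hat\cT_1=\{1\}$. Because of the channel noise, $u=\Phat_2$ has a density on the sphere. So, almost surely,
\[
\llhat_1=v+\beta e\qquad\text{with}\qquad \beta=\frac{(u^\top e)(u^\top v)}{1-(u^\top e)^2}\ne0 .
\]
Hence $\|\llhat_1-\ell_1\|>\|v\|=1.2\,\delta_2\|\ell_1\|+\|v_1\|$, and the column bound of \cite[Theorem 4.4]{nvr} fails.

\section{Preliminaries}

\begin{fact}[Matrix Chernoff]\label{fact:chernoff}
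Let $X$ have at most $n$ rows and independent columns $x_i$, with $\|x_i\|^2\le R$ and $\E[XX^\top]\preceq mI$. If $0<\eta<1$ and $m\ge36\eta^{-2}R\log n$, then $\|XX^\top-\E[XX^\top]\|\le\eta m$ with probability at least $1-n^{-10}$.
\end{fact}

This is a form of \cite[Theorem 1.1]{tropp}. By that theorem, a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $R>0$, with total mean $mI$, is within $\eta m$ of $mI$ except with probability $2ne^{-\eta^2m/(3R)}$. Apply it to the $x_ix_i^\top$ together with $\lceil m/R\rceil$ equal deterministic terms that sum to $mI-\E[XX^\top]$. The case $R=0$ is trivial.

\begin{fact}[{Gaussian matrices \cite[Theorem II.13]{ds}}]\label{fact:gauss}
If $W$ is $n\times r$ with i.i.d.\ $\mathcal N(0,\sigma_c^2)$ entries, then $\Pr\big(\|W\|>\sigma_c(\sqrt n+\sqrt r+u)\big)\le e^{-u^2/2}$ for all $u>0$.
\end{fact}

\end{document}
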